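# On the Cost of Assuming Independent Prices in the Operation of Long-Duration Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage policies are often computed from a price histogram, as if prices were independent, and then applied to prices that are not. We determine what this costs in the long run when the ratio $n$ of capacity to ramp rate tends to infinity. The device is a price taker, possibly with conversion and aging losses. Prices are driven by a stationary Markov chain satisfying mixing, density and nondegeneracy conditions.

The answer is governed by the integrated autocorrelation time $\tau$ of the buy/sell signal, and it has a sharp transition at $\tau=2$. Under the policy that is optimal for i.i.d. prices, a device of capacity $n$ earns as much as an optimally operated device whose capacity is asymptotic to $n\sqrt{\tau(2-\tau)}$ if $\tau<2$, asymptotic to $2n/\sqrt{\log n}$ if $\tau=2$, and of order $n^{1/2+1/\tau}$ if $\tau>2$. For $\tau\ge2$, every stationary threshold policy that is asymptotically optimal under independence wastes all but a vanishing fraction of the capacity. Stretching the i.i.d. thresholds by the factor $\tau$ makes the policy asymptotically optimal among all causal policies. We also show that the rescaled average demand curve of every asymptotically optimal policy has one limiting shape, given by Student's distribution with three degrees of freedom.

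## 1. Introduction

Power systems that rely on wind and solar generation need storage that can discharge for many market periods in a row. For such devices, energy capacity is a large part of the investment, and what that capacity earns depends on how it is operated. The operating policy also determines the price elasticity seen by the system operator, which matters for the stability of real-time pricing (Roozbehani et al. 2012).

Faghih et al. (2012) studied both the value and the price response of ramp-constrained storage. They assumed independent prices, because a histogram can be estimated from limited data while conditional distributions are much harder to estimate. Their policy performed well on market data against an omniscient benchmark. They suggested that the independence assumption does little harm, and they doubted, pending further study, that a Markov model would do better. Their simulations also showed that elasticity is concentrated in a narrow band of prices, and they asked how losses would change this picture. This paper answers these questions for devices of long duration.

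Three streams of literature are related. The first concerns the structure and computation of optimal policies. Secomandi (2010) gives the threshold structure under ramp constraints and Markov prices, Cruise et al. (2014) treat known prices with market impact, and Zheng et al. (2021) evaluate Markov price models numerically. Biggar and Hesamzadeh (2025) develop an equilibrium theory for i.i.d. demand without ramp constraints.

The second stream compares causal and omniscient traders; see Correa et al. (2023) and Aggarwal et al. (2026). The closest work is Anunrojwong et al. (2026), who find regret rates for unit trades at i.i.d. prices when capacity is proportional to the horizon. They also identify a repulsion from the empty state that is inversely proportional to the inventory. Whether that repulsion is strong enough under dependent prices is the central issue here. To our knowledge, neither stream has determined the performance of the i.i.d.-optimal policy under dependent prices.

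The third stream concerns the control of buffers and diffusions. Losses of inverse-square order in the buffer size or delay, in some cases up to logarithms, are familiar in communications (Berry and Gallager 2002, Srivastava and Koksal 2013). Confining a Brownian motion at quadratic cost is a principal eigenvalue problem (Holland 1977, Lasry and Lions 1989), solved on an interval by the cotangent drift of the taboo process (Knight 1969). The constant in our causal benchmark is the one that this theory predicts. Our transition is a counterpart of the gain margin $(1/2,\infty)$ of optimal regulators (Kalman 1964, Tsitsiklis and Athans 1984), since assuming independence turns out to divide the optimal gain by $\tau$.

Our contributions are as follows. The main result, Theorem 1, evaluates the i.i.d.-optimal policy, and every stretched version of it, under dependent prices. For $\tau\ge2$ its loss arises in nearly empty or nearly full states, where the diffusion limit has infinite cost and gives no rate. The proof therefore estimates the distribution of the state at every distance from the boundary. Theorem 2 supplies the causal and omniscient benchmarks, and shows that the histogram and $\tau$ suffice for asymptotically optimal operation. Theorem 3 shows that the transition affects every stationary threshold policy that is asymptotically optimal under independence. Theorem 4 gives the limiting demand curve, with or without losses. All results hold under Assumptions 1 and 2 below, for a fixed price process, as $n\to\infty$.

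Section 2 presents the model. Section 3 evaluates the independence policy, and Section 4 compares it with the best achievable value. Section 5 treats elasticity and reserves, and Section 6 concludes. The proofs are in the Appendix.

## 2. A Model of Storage under Dependent Prices

### 2.1. Notation

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants. For a random sequence $Y_k$ that is bounded in $L^1$, its long-run average is
$$\langle Y\rangle=\lim_{N}\frac1N\sum_{k=0}^{N-1}\mathbf E\,Y_k .$$
The limit is taken along a free ultrafilter, so it always exists. The choice is arbitrary and may depend on $n$. In particular, our results on values hold for both upper and lower limits.

### 2.2. The Model

**The Decisions.** Energy is measured in units of the ramp limit. At stage $k$ the owner injects $v_k^{\rm in}\in[0,1]$ and withdraws $v_k^{\rm out}\in[0,1]$. The response is $v_k=v_k^{\rm in}-v_k^{\rm out}$. At price $\lambda_k$ the profit is
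$$(\eta\lambda_k-c)\,v_k^{\rm out}-\lambda_kv_k^{\rm in},$$
where $\eta\in(0,1]$ is the round-trip efficiency and $c\ge0$ is an aging cost. The device is *lossless* if $\eta=1$ and $c=0$.

**The States.** The stored energy satisfies $s_0=0$ and $s_{k+1}=s_k+v_k\in[0,n]$, where $n$ is an integer. There is no self-discharge.

**The Price.** We have $\lambda_k=\lambda(X_k)\ge0$, where $(X_k)_{k\in\mathbb Z}$ is a stationary Markov chain with transition operator $P$. The market state $X_k$ may include the time of day, the weather and noisy forecasts. A *causal* policy may use all $X_j$ with $j\le k$, together with independent randomization.

**Assumption 1.** There are a function $W\ge1$ with $\mathbf E\,W(X_0)^2<\infty$, an integer $H\ge1$, and constants $K$ and $\gamma\in(0,1)$ such that:

(a) $\lambda\le KW$ and $P(W^2)\le\gamma W^2+K$;

(b) $\big|H^{-1}\sum_{j=0}^{H-1}P^{k+j}g-\mathbf E\,g(X_0)\big|\le K\gamma^kW$ for all $k\ge0$ and all $g$ with $|g|\le W$;

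(c) given $X_0=x$, the price $\lambda_1$ has a density bounded by $KW(x)$.

Condition (b) is geometric ergodicity (Meyn and Tweedie 2009), with a cycle of length $H$ allowed. The assumption covers prices whose logarithm is a stationary Gaussian AR(1) process plus a periodic mean. It also covers finite irreducible regime-switching models in which each regime has a bounded price density of finite variance.

The marginal price distribution $F$ has a bounded density $f$. Define the *break-even prices* $m$ and $m'=(m+c)/\eta$ by
$$F(m)=1-F(m')=:p .$$
For a lossless device both equal the median. A device of unlimited capacity would buy below $m$ and sell above $m'$. Its response and its value would be
$$\xi_k=\mathbf 1\{\lambda_k<m\}-\mathbf 1\{\lambda_k>m'\},\qquad \mathcal V_{\max}=\mathbf E\big[(m-\lambda_0)^++\eta(\lambda_0-m')^+\big].$$
Let $\sigma^2=\lim_N N^{-1}\operatorname{Var}(\xi_1+\dots+\xi_N)$. The limit exists by the proof of Lemma 2.

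**Assumption 2.** The density $f$ is positive and Hölder continuous near $m$ and $m'$, and $\sigma^2>0$.

Both assumptions are in force throughout. We put
$$\tau=\frac{\sigma^2}{2p},\qquad \kappa=f(m)+\frac{f(m')}{\eta},\qquad \Lambda_n=\frac{\pi^2\sigma^4}{2\kappa n^2}.$$
When the correlations of $\xi$ are summable, $\tau=1+2\sum_{j\ge1}\operatorname{Corr}(\xi_0,\xi_j)$. For i.i.d. prices, $\tau=1$.

**Definition 1.** The *value* of a policy is its long-run average profit, and its *shortfall* $\Delta$ is $\mathcal V_{\max}$ minus its value. Let $\Delta_n^*$ be the infimum of $\Delta$ over causal policies. A sequence of causal policies, one for each $n$, is *asymptotically optimal* if $\Delta\sim\Delta_n^*$.

## 3. The Independence Policy and Its Performance

A *threshold policy* is given by real numbers $t_1\ge\dots\ge t_n$, with $t_0=+\infty$ and $t_{n+1}=-\infty$. It values the $s$-th stored unit at $m+t_s$. In state $s$ it buys one unit if $\lambda_k<m+t_{s+1}$, sells one unit if $\eta\lambda_k-c>m+t_s$, and otherwise waits.

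For i.i.d. prices with distribution $F$, the average-reward Bellman equation on the integer states is
$$\mathbf E(m+t_{s+1}-\lambda_0)^++\mathbf E(\eta\lambda_0-c-m-t_s)^+=\mathcal V_{\max}-\delta,\qquad s=0,\dots,n. \tag{1}$$
By Lemma 3, it has exactly one solution with $\delta>0$, and the thresholds of that solution decrease.

**Definition 2.** The *independence policy* is the threshold policy given by (1). For $\theta>0$, the *policy with gain $\theta$* uses the thresholds $\theta t_s$. Its shortfall under the true price process is $\Delta_n(\theta)$.

For a lossless device, the independence policy is the stationary policy of Faghih et al. (2012).

**Theorem 1.** *For each fixed $\theta>0$, as $n\to\infty$,*
$$\begin{aligned}
\Delta_n(\theta)&\sim\frac{\theta^2}{\tau(2\theta-\tau)}\,\Lambda_n &&\text{if }\tau<2\theta,\\
\Delta_n(\theta)&\sim\tfrac14\,\Lambda_n\log n &&\text{if }\tau=2\theta,\\
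\Delta_n(\theta)&\asymp n^{-1-2\theta/\tau} &&\text{if }\tau>2\theta .
\end{aligned}$$
*In particular, the independence policy has a shortfall of order $n^{-2}$ if and only if $\tau<2$.*

*Proof.* See Appendix A.2. ∎

**Remark 1.** Informally, at distance $s$ from the empty state the independence policy creates an upward drift of about $2p/s$, at a cost of order $s^{-2}$ per stage. This drift is designed to resist fluctuations of variance $2p$ per stage, but the true variance is $2p\tau$. The time spent in state $s$ is therefore proportional to $s^{2/\tau}$. The resulting cost $\sum_s s^{2/\tau-2}$ is dominated by the states nearest the boundary once $\tau>2$. In that regime we determine the order of the shortfall, but not a leading constant.

**Remark 2.** Moderate dependence is enough to cross the transition. For a lossless device and Gaussian AR(1) log-prices with coefficient $\varrho\in[0,1)$, the arcsine formula for Gaussian signs gives
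$$\tau=1+\frac4\pi\sum_{j\ge1}\arcsin\varrho^j .$$
This equals $2$ at $\varrho\approx0.435$.

## 4. The Economic Value of Storage under Dependent Prices

### 4.1. The Causal and Omniscient Benchmarks

The omniscient trader sees all $N$ prices before choosing a feasible schedule. Let $\Delta_n^{\rm omn}$ be $\mathcal V_{\max}$ minus the limit of its expected profit per stage.

**Theorem 2.** *(i) $\Delta_n^*\sim\Lambda_n$. Hence the policy with gain $\theta=\tau$ is asymptotically optimal.*

*(ii) $\Delta_n^{\rm omn}\sim\Lambda_n/6$.*

*Proof.* See Appendix A.3. ∎

The policy with gain $\tau$ is built from $F$ and $\tau$, and it observes only the current price and the stored energy. To leading order, it matches a policy that knows $P$ and observes the whole market state. Thus conditional distributions need not be estimated, but one number beyond the histogram must be. Errors in that number have unequal effects. Overestimating it costs a constant factor, while underestimating it by a factor of two or more changes the order of the shortfall.

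**Definition 3.** The *effective capacity* $n_{\rm eff}$ of a policy with shortfall $\Delta$ is the least integer $j$ with $\Delta_j^*\le\Delta$.

**Corollary 1.** *For the independence policy,*
$$n_{\rm eff}\sim n\sqrt{\tau(2-\tau)}\ \ (\tau<2),\qquad n_{\rm eff}\sim\frac{2n}{\sqrt{\log n}}\ \ (\tau=2),\qquad n_{\rm eff}\asymp n^{1/2+1/\tau}\ \ (\tau>2).$$
*For the omniscient trader, $n_{\rm eff}\sim\sqrt6\,n$.*

*Proof.* Theorem 2(i) gives $n_{\rm eff}\sim n\sqrt{\Lambda_n/\Delta}$ whenever $0<\Delta\to0$. Now apply Theorems 1 and 2(ii). ∎

**Remark 3.** The competitive ratio of the independence policy against the omniscient trader is
$$\frac{\mathcal V_{\max}-\Delta_n(1)}{\mathcal V_{\max}-\Delta_n^{\rm omn}},$$
and it tends to $1$ for every $\tau$. A high competitive ratio is therefore compatible with wasting almost all of the capacity. For weak dependence, the insensitivity suggested by Faghih et al. does hold, because $\sqrt{\tau(2-\tau)}$ differs from $1$ only to second order in $\tau-1$.

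### 4.2. Efficiency under Independence Excludes Robustness

One might hope to avoid the transition by modifying the thresholds at negligible cost in the i.i.d. case. This is impossible.

**Theorem 3.** *Consider any sequence of threshold policies that is asymptotically optimal for i.i.d. prices with distribution $F$. Under the true price process,*
$$\liminf_{n\to\infty}\frac{\Delta}{\Delta_n^*}\ge\frac1{\tau(2-\tau)}\quad\text{if }\tau<2,\qquad\qquad\frac{\Delta}{\Delta_n^*}\to\infty\quad\text{if }\tau\ge2 .$$
*In the second case $n_{\rm eff}=o(n)$.*

*Proof.* See Appendix A.4. ∎

## 5. Implications for the System Operator

### 5.1. The Demand Curve and Its Elasticity

The *average demand curve* of a policy is the function $v_{\rm avg}$, with $|v_{\rm avg}|\le1$, such that
$$\langle g(\lambda)v\rangle=\mathbf E[g(\lambda_0)v_{\rm avg}(\lambda_0)]\quad\text{for all bounded }g.$$
It exists because the left side is a linear functional of norm at most one on $L^1(F)$. It is the long-run version of the curve that Faghih et al. simulated.

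Let $G_\nu$ be the distribution function with density proportional to $(1+x^2)^{-(\nu+1)/2}$. Up to scale, this is Student's distribution with $\nu$ degrees of freedom.

**Theorem 4.** *Fix $\theta>0$, and put $\nu=1+2\theta/\tau$ and $w_n=2\pi p\theta/(\kappa n)$. Define*
$$D_n(\lambda)=G_\nu\Big(\frac{m-\lambda}{w_n}\Big)-G_\nu\Big(\frac{\eta(\lambda-m')}{w_n}\Big).$$

*(i) The policy with gain $\theta$ satisfies $\mathbf E\,|v_{\rm avg}(\lambda_0)-D_n(\lambda_0)|=o(1/n)$.*

*(ii) Every asymptotically optimal sequence of causal policies satisfies the same estimate with $\theta=\tau$, that is, with $\nu=3$ and $w_n=\pi\sigma^2/(\kappa n)$.*

*Proof.* See Appendix A.5. ∎

The transition regions have width of order $1/n$. The estimate therefore gives convergence in local $L^1$ after the price axis is magnified by $n$ around either break-even price.

For an optimally operated lossless device,
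$$D_n(\lambda)=-\frac2\pi\Big(\arctan x+\frac{x}{1+x^2}\Big),\qquad x=\frac{2f(m)\,n}{\pi\tau}(\lambda-m).$$
This curve is centered at the median price. Its slope there is $-8f(m)n/(\pi^2\tau)$, and the slope decays like $x^{-4}$ away from it. For the independence policy, $\nu=1+2/\tau$, so the transition of Theorem 1 is the point at which the Student distribution ceases to have a finite variance.

**Remark 4.** Faghih et al. expected aging to make the response more abrupt. Theorem 4 shows that losses split the single step into two, separated by an inelastic band. For i.i.d. prices and $\eta=1$,
$$\frac1{w_n}=\frac n{2\pi}\Big(\frac{f(m)}{F(m)}+\frac{f(m')}{1-F(m')}\Big).$$
Raising $c$ lowers $m$ and raises $m'$. If $f$ is log-concave, neither ratio can then decrease, so the steps can only become narrower.

### 5.2. The Cost of Not Observing the State

An operator who sees only the current price minimizes the mean-square forecast error by predicting $v_{\rm avg}(\lambda_k)$. The remaining error must be met from reserves.

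**Corollary 2.** *For every asymptotically optimal sequence of causal policies,*
$$\big\langle (v-v_{\rm avg}(\lambda))^2\big\rangle\sim\begin{cases}3\tau/n&\text{for a lossless device,}\\ 3p\tau/n&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix A.5. ∎

## 6. Conclusion

For long-duration storage under our assumptions, treating prices as i.i.d. leaves a fixed fraction of the capacity effective when $\tau<2$, and a vanishing fraction when $\tau\ge2$. Multiplying the threshold offsets by $\tau$ removes the loss to leading order. The same number fixes the width of the demand curve and the part of the response that the current price does not explain.

These results are asymptotic, and we have not determined how large $n$ must be for them to be accurate. They do not cover atoms or gaps at the break-even prices, long-memory prices, or devices that move the price. The last case is the natural next step, since a large fleet would itself change $\tau$.

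## Appendix

Throughout, $n$ is large. Constants $C$ may depend on the price process and on $\eta,c,\theta$, but not on $n$ or on the scale $r$ introduced below. Inside $\langle\cdot\rangle$, functions are evaluated at $(s_k,X_k)$ unless indicated otherwise. The *law of the state* is the probability measure representing $g\mapsto\langle g(s)\rangle$ on continuous functions. We fix a Hölder exponent $\alpha\in(0,1/2]$ for Assumption 2.

### A.1. Preliminaries

Put $y=\lambda-m$ and $z=\eta\lambda-c-m$. For real $t$, let
$$\xi^t=\mathbf 1\{y<t\}-\mathbf 1\{z>t\},\qquad S^t=(t-y)^++(z-t)^+,\qquad Q^t=S^t-S^0-t\xi .$$
Thus $\xi^0=\xi$, $\mathbf E\xi=0$, $\mathbf ES^0=\mathcal V_{\max}$ and $Q^t=\int_0^t(\xi^{t'}-\xi)\,dt'$. The convex function $A(t)=\mathbf EQ^t$ satisfies, for bounded $t$,
$$A'(t)=\mathbf E\xi^t=\kappa t+O(|t|^{1+\alpha}),\qquad A(t)=\tfrac\kappa2t^2+O(|t|^{2+\alpha}),\qquad A(t)\asymp t^2. \tag{A.1}$$

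For any decision, define $u=v-\xi$ and
$$\begin{aligned}R^t&=S^t-(t-y)v^{\rm in}-(z-t)v^{\rm out}\\&=|y-t|\,\big|v^{\rm in}-\mathbf 1\{y<t\}\big|+|z-t|\,\big|v^{\rm out}-\mathbf 1\{z>t\}\big| .\end{aligned}$$
Write $R=R^0$. The stage profit equals $S^0-R-mv$, and $\langle v\rangle=0$. Hence
$$\Delta=\langle R\rangle,\qquad R=R^t+tu-Q^t. \tag{A.2}$$

Let $\ell^t$ be the value of $R$ for the decision $(\mathbf 1\{y<t\},\mathbf 1\{z>t\})$. Then $\mathbf E\ell^t=tA'(t)-A(t)=\frac\kappa2t^2+O(|t|^{2+\alpha})$. Assumption 1(c) gives
$$P|\xi^t-\xi^{t'}|\le CW|t-t'|,\qquad P|\ell^t-\ell^{t'}|+P|Q^t-Q^{t'}|\le CW|t-t'|(|t|+|t'|). \tag{A.3}$$

For every $\varepsilon>0$,
$$|v-\xi^t|\le R^t/\varepsilon+\mathbf 1\{|y-t|<\varepsilon\}+\mathbf 1\{|z-t|<\varepsilon\}.$$
Under a causal policy, $s_k$ is known at stage $k-1$. We condition on that stage, use Assumption 1(c), and optimize over $\varepsilon$. For any function $t(s)$ this gives
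$$\langle|v-\xi^{t(s)}|\rangle\le C\langle R^{t(s)}\rangle^{1/2}. \tag{A.4}$$
In particular $\langle|u|\rangle\le C\Delta^{1/2}$, and the Cauchy–Schwarz inequality gives $\langle W|u|\rangle\le C\Delta^{1/4}$.

The next two lemmas are a weighted form of the perturbed test function method (Kushner 1984). Write $\|g\|=\sup|g|/W$. For $\|g\|<\infty$, put $g_0=g-\mathbf Eg$ and
$$\hat g=\sum_{j=1}^{H-1}\Big(1-\frac jH\Big)P^jg_0+\sum_{k\ge1}\frac1H\sum_{j=0}^{H-1}P^{k+j}g_0 .$$
Assumption 1(a) gives $PW\le CW$. With Assumption 1(b), the series converges, $\|\hat g\|\le C\|Pg\|$, and $\hat g-P\hat g=Pg-\mathbf Eg$.

Call a positive function $e$ on $[0,n]$ *tempered* if $e(s)\le C(1+|s-s'|)^Ce(s')$ for all $s,s'$.

**Lemma 1.** *Consider a causal policy and a tempered function $e$. Let $g(s,x)$ satisfy $\sup_s\|g(s,\cdot)\|<\infty$, and put $\bar g(s)=\mathbf E\,g(s,X_0)$. Then:*

*(i) $\big\langle (W(X_k)^2+W(X_{k-1})^2)\,e(s_k)\big\rangle\le C\langle e\rangle$.*

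*(ii) $\langle g-\bar g\rangle=\langle\hat g(s_{k+1},X_k)-\hat g(s_k,X_k)\rangle$.*

*(iii) If $\|Pg(s',\cdot)-Pg(s,\cdot)\|\le e(s)$ for all attainable states with $|s-s'|\le1$, then $|\langle g-\bar g\rangle|\le C\langle e\rangle$.*

*Proof.* (i) Let $M=\langle W^2e\rangle$, which is finite. Since $|s_k-s_{k-j}|\le j$, Assumption 1(a) gives, for $j\ge1$,
$$M\le Cj^C\langle W(X_k)^2e(s_{k-j})\rangle\le Cj^C\big(\gamma^jM+C\langle e\rangle\big).$$
Fix $j$ with $Cj^C\gamma^j\le1/2$. Then $M\le C\langle e\rangle$. The other term is bounded by using $e(s_k)\le Ce(s_{k-1})$.

(ii) Given the information at stage $k-1$, the mean of $(g+\hat g)(s_k,X_k)$ is $\bar g(s_k)+\hat g(s_k,X_{k-1})$. Average over $k$ and shift the index in the last term.

(iii) The map $g\mapsto\hat g$ is linear, so the difference in (ii) is at most $CW(X_k)e(s_k)$ in absolute value. Apply (i). ∎

**Lemma 2.** *Consider a causal policy and $\psi\in C^2[0,n]$ with $|\psi''|\le e$, where $e$ is tempered. Then*
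$$\Big|\Big\langle\psi u+\frac{\sigma^2}2\psi'\Big\rangle\Big|\le C\langle W|\psi'||u|\rangle+C\langle e\rangle .$$

*Proof.* The variables $\xi(X_k)+\hat\xi(X_k)-\hat\xi(X_{k-1})$ are stationary, square-integrable martingale differences. Hence the limit $\sigma^2$ exists and equals $\mathbf E[\xi^2+2\xi\hat\xi]$. The function $\zeta=\xi^2/2+\xi\hat\xi$ therefore has mean $\sigma^2/2$, and $\|\zeta\|\le C$.

Let $\Psi'=\psi$. Telescoping and Taylor's formula give
$$0=\langle\Psi(s+v)-\Psi(s)\rangle=\langle\psi u\rangle+\langle\psi\xi\rangle+\tfrac12\langle\psi'v^2\rangle+O(\langle e\rangle).$$
By Lemma 1(ii) and (i), $\langle\psi\xi\rangle=\langle\psi'v\hat\xi\rangle+O(\langle e\rangle)$. Next, $|v^2/2+v\hat\xi-\zeta|\le CW|u|$. Finally, Lemma 1(iii) gives $\langle\psi'\zeta\rangle=\frac{\sigma^2}2\langle\psi'\rangle+O(\langle e\rangle)$. Combining these proves the lemma. ∎

### A.2. Proof of Theorem 1

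We measure the distance to the boundary by
$$d(s)=\frac{n+2}\pi\sin\frac{\pi(s+1)}{n+2}\asymp1+\min(s,n-s).$$
On $[0,n]$ we have $d>1/2$, $|d'|\le1$ and $(d'/d)'=-d^{-2}$.

**Lemma 3.** *Equation (1) has exactly one solution with $\delta>0$. It satisfies $t_1>\dots>t_n$ and*
$$t_s=\frac{2p}\kappa\,\frac{d'(s)}{d(s)}+O\big(d(s)^{-1-\alpha}\big),\qquad1\le s\le n .$$

*Proof.* Put $\Pi(t)=\mathbf E(t-y)^+$ and $\Gamma(t)=\mathbf E(z-t)^+$, so that $\Pi+\Gamma=\mathcal V_{\max}+A$. With $g=\mathcal V_{\max}-\delta$, equation (1) reads $\Pi(t_{s+1})+\Gamma(t_s)=g$.

*Existence and uniqueness.* Let $y_*$ be the essential infimum of $y$. Then $\Pi$ has a continuous increasing inverse from $(0,\infty)$ onto $(y_*,\infty)$, and $\Gamma(y_*)\ge\mathcal V_{\max}$. Set $r_0(g)=g$ and
$$r_{s+1}(g)=g-\Gamma\big(\Pi^{-1}(r_s(g))\big)\quad\text{as long as }r_s(g)>0.$$
Each $r_s$ is continuous and strictly increasing where defined, and $r_s(\mathcal V_{\max})\ge\Pi(0)>0$.

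The function $r_0$ vanishes at $g_0=0$. If $r_s$ vanishes at $g_s<\mathcal V_{\max}$, then $r_{s+1}(g)\to g_s-\Gamma(y_*)<0$ as $g\downarrow g_s$. So $r_{s+1}$ has a unique zero $g_{s+1}\in(g_s,\mathcal V_{\max})$. Taking $g=g_n$ and $t_{s+1}=\Pi^{-1}(r_s(g))$ solves (1).

Conversely, a solution with $\delta>0$ has $\Pi(t_s)\ge\mathcal V_{\max}-\Gamma(t_s)\ge\delta$. It therefore arises from this recursion, with $r_n(g)=0$.

*Step sizes.* For $1\le s<n$, equation (1) gives
$$\Pi(t_s)-\Pi(t_{s+1})=\delta+A(t_s),\qquad\Gamma(t_{s+1})-\Gamma(t_s)=\delta+A(t_{s+1}). \tag{A.5}$$
Both functions are monotone and 1-Lipschitz, so $t_s-t_{s+1}$ is at least each right side. Since $\Pi(t_1)=\Gamma(t_n)=g$, the thresholds are bounded. It follows that $\delta=O(1/n)$, and then that $t_1\ge1/C$ and $t_n\le-1/C$.

Define $x_s=\kappa t_s/(2p)$, $\omega^2=\kappa\delta/(2p^2)$ and $\rho_s^2=\omega^2+x_s^2$. Near zero, $\Pi'$ and $-\Gamma'$ exceed $p/2$. So (A.5) gives $x_s-x_{s+1}\le C\rho_s^2$ when $\rho_s$ is small, and boundedness gives the same otherwise. The same holds with $\rho_{s+1}$. Using also $\Pi'(t)=p+O(|t|)$ and (A.1), we obtain
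$$x_s-x_{s+1}\asymp\rho_s^2\asymp\rho_{s+1}^2,\qquad x_s-x_{s+1}=\rho_s^2+O(\rho_s^{2+\alpha}).$$

For $x\in[x_{s+1},x_s]$ we then have $\omega^2+x^2=\rho_s^2+O(\rho_s^3)$. We also have $\omega^2+x^2\asymp\rho_s^2$ there. This is clear unless the interval contains zero. In that case
$$\delta=[\Pi(0)-\Pi(t_{s+1})]+[\Gamma(0)-\Gamma(t_s)]$$
is a sum of nonnegative terms. Both thresholds are then $O(\delta)$, and $\rho_s\asymp\omega$.

*Integration.* Let $\phi_s=\int_{x_s}^\infty(\omega^2+x^2)^{-1}dx$, so that $x_s=\omega\cot(\omega\phi_s)$. We have shown that $\phi_{s+1}-\phi_s\asymp1$ and $\phi_{s+1}-\phi_s=1+O(\rho_s^\alpha)$. Also $\phi_1\asymp1$ and $\pi/\omega-\phi_n\asymp1$. Hence
$$\phi_s\asymp s,\qquad\pi/\omega-\phi_s\asymp n+1-s,\qquad\rho_s=\omega/\sin(\omega\phi_s)\asymp1/d(s).$$
Summing the increments gives $\pi/\omega=n+O(n^{1-\alpha})$, and $\phi_s=s+O(s^{1-\alpha})$ for $s\le(n+1)/2$.

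For such $s$, the angles $\omega\phi_s$ and $\pi(s+1)/(n+2)$ differ by $O(s^{1-\alpha}/n)$, and both have sine of order $s/n$. Their cotangents therefore differ by $O(ns^{-1-\alpha})$. Together with the estimate of $\omega$, this yields $x_s=d'(s)/d(s)+O(s^{-1-\alpha})$. The other half follows by summing from $s=n$. ∎

Now consider the policy with gain $\theta$, and put
$$a=\frac{2\theta}\tau,\qquad T(s)=\frac{a\sigma^2}{2\kappa}\,\frac{d'(s)}{d(s)} .$$
Then $|T|\le C/d$, $|T'|\le C/d^2$, and $\theta t_s=T(s)+O(d^{-1-\alpha})$. For each integer state $s$, regard $v(s)$, $u(s)$ and $R(s)$ as functions of the market state. Assumption 1(c) gives
$$P|v(s)-\xi^{T(s)}|\le CWd^{-1-\alpha},\qquad P|R(s)-\ell^{T(s)}|\le CWd^{-2-\alpha}. \tag{A.6}$$
At $s=0$ and $s=n$, these bounds hold because $d\le1$ and $|y|+|z|\le CW$. By (A.1) and (A.3), they imply
$$\begin{gathered}P|u(s)|\le CW/d,\qquad P|u(s\pm1)-u(s)|\le CWd^{-1-\alpha},\\ \bar u(s)=\frac{a\sigma^2}2\frac{d'}d+O(d^{-1-\alpha}),\qquad P(W|u(s)|)\le CW^2d^{-\alpha}.\end{gathered} \tag{A.7}$$
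The last bound follows from the first by the Cauchy–Schwarz inequality, since $|u|\le2$ and $\alpha\le1/2$.

Near the boundary, the errors in (A.7) are as large as the main terms. We handle this by comparing the policy with a weaker one whose thresholds are shifted by $r$ states. The test function is of the power type used for drifts of order $1/s$ (Lamperti 1960).

**Lemma 4.** *For all $r>0$, $\langle\mathbf 1\{d\le r\}\rangle\le C(r/n)^{a+1}$.*

*Proof.* The two ends are treated symmetrically. It suffices to bound $\langle\mathbf 1\{s\le r\}\rangle$ for integers $r_0\le r\le n/10$, where $r_0$ is a large constant.

For $s\le n/3$, put $b(s)=d(s+r)$ and $\tilde u(s)=u(s+r)$. In this range $b\asymp s+r$ and $b'\ge1/C$. Lemma 3 at $s=\lceil0.45n\rceil$ and monotonicity show that all the thresholds involved are positive. Hence
$$0\le\tilde u\le u\le2 .$$
Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,1/5]$ and to $0$ on $[1/4,1]$. Let
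$$\psi=\chi(s/n)\,b^{-a}\big(2-(b(0)/b)^\alpha\big),\qquad e=(s+r)^{-a-1-\alpha}+n^{-a-1},$$
with $\psi=0$ for $s\ge n/4$. Then $e$ is tempered and $|\psi''|\le Ce$. Lemma 2 gives, for a constant $C_1$,
$$\Big\langle(\psi-C_1W|\psi'|)\,u+\frac{\sigma^2}2\psi'\Big\rangle\le C\langle e\rangle. \tag{A.8}$$

We claim that $(C_1W|\psi'|-\psi)^+\le CW^2e$. For $s\le n/5$, the left side is at most $C_1^2W^2\psi'^2/\psi\le CW^2(s+r)^{-a-2}$. For larger $s$, we have $|\psi'|\le Cn^{-a-1}$. This proves the claim. Since $0\le u-\tilde u\le2$, Lemma 1(i) allows us to replace $u$ by $\tilde u$ in (A.8).

Now use (A.7) at the state $s+r$. Lemma 1(i) gives $\langle W|\psi'|\tilde u\rangle\le C\langle e\rangle$. Lemma 1(iii) gives $\langle\psi\tilde u\rangle=\frac{a\sigma^2}2\langle\psi b'/b\rangle+O(\langle e\rangle)$. Therefore
$$\langle\psi'+a\psi b'/b\rangle\le C\langle e\rangle .$$
The function on the left equals $\alpha\,b(0)^\alpha\,b'\,b^{-a-1-\alpha}$ for $s\le n/5$, and is $O(n^{-a-1})$ elsewhere. With $M=\langle(s+r)^{-a-1-\alpha}\rangle$, we obtain
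$$r^\alpha M\le CM+Cn^{-a-1}.$$
For $r\ge r_0$, this gives $M\le Cr^{-\alpha}n^{-a-1}$. Finally, $\langle\mathbf 1\{s\le r\}\rangle\le(2r)^{a+1+\alpha}M$. ∎

For $1/2\le r\le n$, define the tempered function $e_r=d^{-\alpha}(1+d/r)^{-a-1}$. Summing Lemma 4 over dyadic ranges of $d$ gives
$$\langle e_r\rangle\le Cr^{-\alpha}(r/n)^{a+1},\qquad\langle d^{-1-\alpha}\rangle=o(1/n). \tag{A.9}$$
Let $\mu_n$ be the probability measure on $[0,n]$ with density proportional to $d^a$.

**Lemma 5.** *Let $1/2\le r\le n$. Suppose that $G\in C^1[0,n]$ vanishes unless $r/2\le d\le2r$, and that $|G|\le1$ and $|G'|\le1/r$. Then*
$$|\langle G\rangle-\mu_n(G)|\le Cr^{-\alpha}(r/n)^{a+1}.$$

*Proof.* Let
$$\psi(s)=d(s)^{-a}\int_0^sd^a\,(G-\mu_n(G))=-d(s)^{-a}\int_s^nd^a\,(G-\mu_n(G)).$$
It solves $\psi'+a\psi d'/d=G-\mu_n(G)$. Put $B=(1+d/r)^{-a-1}$, and note that $|\mu_n(G)|\le C(r/n)^{a+1}\le CB$. Using the integral over the shorter side gives $|\psi|\le CdB$. The differential equation then gives $|\psi'|\le CB$ and $|\psi''|\le CB/d$.

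By Lemma 2, (A.7) and Lemma 1(i), we have $\langle\psi u+\frac{\sigma^2}2\psi'\rangle=O(\langle e_r\rangle)$. By (A.7) and Lemma 1(iii), we have $\langle\psi u\rangle=\frac{a\sigma^2}2\langle\psi d'/d\rangle+O(\langle e_r\rangle)$. Hence $\langle G\rangle-\mu_n(G)=O(\langle e_r\rangle)$, and (A.9) finishes the proof. ∎

*Completion of the proof of Theorem 1.* Take a smooth $\varphi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\varphi(x/2^j)=1$ for $x>0$. Only the scales $r=2^j\in[1/2,n]$ contribute to $\sum_r\varphi(d/r)$.

Apply Lemma 1(iii) to $\varphi(d/r)R$. By (A.3) and (A.6), we may take $e=Cr^{-2}e_r$, and the mean at a fixed state is $\frac\kappa2\varphi(d/r)T^2+O(r^{-2}e_r)$. Lemma 5 then gives
$$\langle\varphi(d/r)R\rangle=\frac\kappa2\,\mu_n\big(\varphi(d/r)T^2\big)+O\big(r^{a-1-\alpha}n^{-a-1}\big). \tag{A.10}$$
Sum over $r$. The errors total $o(n^{-2})$ if $a>1$, and $O(n^{-a-1})$ if $a\le1$. With $\varepsilon=\pi/(n+2)$, the main terms total
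$$\frac\kappa2\mu_n(T^2)=\frac{a^2}4\,\Lambda_{n+2}\;\frac{\int_\varepsilon^{\pi-\varepsilon}\cos^2x\,\sin^{a-2}x\,dx}{\int_\varepsilon^{\pi-\varepsilon}\sin^ax\,dx}.$$

If $a>1$, the ratio of integrals tends to $1/(a-1)$, by integration by parts. Since $a^2/(4(a-1))=\theta^2/(\tau(2\theta-\tau))$, this is the first case.

If $a=1$, the ratio is asymptotic to $\log n$. This is the second case.

If $a<1$, the ratio has order $n^{1-a}$, so $\Delta_n(\theta)\le Cn^{-a-1}$. For the lower bound, use a single fixed scale $r$. For large $n$, the main term in (A.10) is at least $r^{a-1}n^{-a-1}/C$, which exceeds twice the error if $r$ is large enough. Since $R\ge0$, we conclude that $\Delta_n(\theta)\asymp n^{-a-1}$. ∎

### A.3. Proof of Theorem 2

**(i)** For $0<\omega\le\pi$, let
$$h_\omega(x)=\frac{\sigma^2}\kappa\,\omega\tan\big(\omega(\tfrac12-x)\big),\qquad\psi_\omega(s)=\frac{h_\omega(s/n)}n .$$
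Then
$$-\frac{\sigma^2}2h_\omega'-\frac\kappa2h_\omega^2=\frac{\sigma^4\omega^2}{2\kappa}.$$
Fix $\omega<\pi$, so that $h_\omega$ is smooth on $[0,1]$. Consider any sequence of causal policies with $\Delta\to0$.

Lemma 2 and (A.4) give $\langle\psi_\omega u\rangle=-\frac{\sigma^2}2\langle\psi_\omega'\rangle+o(n^{-2})$. Lemma 1(iii), (A.1) and (A.3) give $\langle Q^{\psi_\omega}\rangle=\frac\kappa2\langle\psi_\omega^2\rangle+o(n^{-2})$. Substituting into (A.2),
$$\Delta=\langle R^{\psi_\omega}\rangle+\frac{\omega^2}{\pi^2}\Lambda_n+o(n^{-2}). \tag{A.11}$$
Since $R^t\ge0$, letting $\omega\uparrow\pi$ gives $\liminf\Delta/\Lambda_n\ge1$. Theorem 1 with $\theta=\tau$ gives the matching upper bound.

We record a consequence. By (A.11) and (A.4), every asymptotically optimal sequence satisfies
$$\limsup_{n\to\infty}\,n\langle|v-\xi^{\psi_\omega}|\rangle\le C\sqrt{\pi-\omega}, \tag{A.12}$$
where $C$ does not depend on $\omega$.

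**(ii)** We use the Legendre transform of the forward value function, as in Girard (2026), and decompose it by levels, as in total variation problems (Chan and Esedoglu 2005).

Let $\Phi_k(t)$ be the maximum of $\sum_{j<k}(z_jv_j^{\rm out}-y_jv_j^{\rm in})+ts_k$ over feasible schedules. It is convex and piecewise linear in $t$. The omniscient profit differs from $\Phi_N(0)$ by at most $mn$. Linear programming duality for the constraint $s_{k+1}\in[0,n]$ gives
$$\Phi_{k+1}(t)=\min_{t'}\big[\Phi_k(t')+S^{t'}(X_k)+n(t-t')^+\big].$$
This minimization clips the derivative to $[0,n]$. So $\Phi_k'=q_k$ almost everywhere, where $q_0=0$ and
$$q_{k+1}(t)=q_k(t)+\xi^t_k+L_k^-(t)-L_k^+(t),$$
$$L_k^-=(-q_k-\xi_k^t)^+,\qquad L_k^+=(q_k+\xi_k^t-n)^+ .$$
Evaluating the minimum at $t=0$ gives
$$\Phi_{k+1}(0)-\Phi_k(0)=S^0(X_k)-\int_0^\infty L_k^-(t)\,dt-\int_{-\infty}^0L_k^+(t)\,dt .$$
Therefore $\Delta_n^{\rm omn}=\big\langle\int_0^\infty L^-dt+\int_{-\infty}^0L^+dt\big\rangle$. The two terms are treated symmetrically, and we consider the first.

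Fix $x\ge0$ and put $t=x/n$. The process $q_k(t)$ is the state of a causal policy with $u=\xi^t-\xi+L^--L^+$. Moreover, $L^-$ is nonzero only when $q=0$, and $L^+$ only when $q=n$. For fixed $\chi\in C^2[0,1]$, Lemma 2 with $\psi=\chi(q/n)$ and Lemma 1(iii) give
$$\chi(0)\,n\langle L^-\rangle-\chi(1)\,n\langle L^+\rangle+\Big\langle\kappa x\chi+\frac{\sigma^2}2\chi'\Big\rangle=O(\langle W|u|\rangle)+o(1).$$
The affine $\chi$ with $\chi(0)=1$ and $\chi(1)=-1$ shows that $\langle L^-+L^+\rangle=O(1/n)$. Hence $\langle|u|\rangle=O(1/n)$, and the right side is $o(1)$.

For $x>0$, take $\chi=1$ and then $\chi(w)=\exp(-2\kappa xw/\sigma^2)$. Solving the two equations gives the loss rate of regulated Brownian motion (Harrison 1985):
$$n\langle L^-(x/n)\rangle\to\frac{\kappa x}{\exp(2\kappa x/\sigma^2)-1}. \tag{A.13}$$
The function $L_k^-(t)$ is nonincreasing in $t$ and at most $1$. Its Riemann sums on a bounded interval therefore converge uniformly, so integration there commutes with $\langle\cdot\rangle$. Also $n\langle L^-(x/n)\rangle\le n\langle L^-(0)\rangle\le C$. Thus (A.13) can be integrated over $0\le x\le M$ for any fixed $M$.

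It remains to bound the contribution of $t>M/n$. Let $(s_k,v_k)$ be the trajectory of the policy with gain $\tau$. Checking the cases $L^->0$, $L^+>0$ and $L^-=L^+=0$ gives
$$(s_{k+1}-q_{k+1})^++L_k^-\le(s_k-q_k)^++(v_k-\xi_k^t)^+ .$$
Hence $\sum_{k<N}L_k^-(t)\le\sum_{k<N}(v_k-\xi_k^t)^+$. Furthermore,
$$(v-\xi^t)^+\le v^{\rm in}\mathbf 1\{y\ge t\}+(1-v^{\rm out})\mathbf 1\{z>t\}.$$
The right side integrates over $t>0$ to at most $R$, and the left side vanishes for $t\ge\tau t_s$. Lemma 3 and (A.10) with $a=2$ now give
$$\Big\langle\int_{M/n}^\infty L^-dt\Big\rangle\le\langle R\,\mathbf 1\{d\le Cn/M\}\rangle\le\frac C{Mn^2}.$$
Letting $n\to\infty$ and then $M\to\infty$,
$$n^2\Delta_n^{\rm omn}\to2\int_0^\infty\frac{\kappa x\,dx}{\exp(2\kappa x/\sigma^2)-1}=\frac{\pi^2\sigma^4}{12\kappa}.\qquad∎$$

### A.4. Proof of Theorem 3

Let $U_a$ be a random variable on $(0,1)$ with density proportional to $\sin^a\pi x$.

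**Lemma 6.** *Let $a>0$ and $h=\frac a2h_\pi$. Suppose that a sequence of causal policies has $\Delta=O(n^{-2})$, and that*
$$n\big\langle|\chi(s/n)|\,|v-\xi^{h(s/n)/n}|\big\rangle\to0\quad\text{for every }\chi\in C_c^\infty(0,1).$$
*Then the law of $s/n$ converges weakly to that of $U_a$.*

*Proof.* Let $\mu$ be a subsequential limit. By (A.4), $\langle|u|\rangle=O(1/n)$. For $\chi\in C^2[0,1]$, Lemma 2 with $\psi=n\chi(s/n)$ gives
$$n\langle\chi u\rangle+\frac{\sigma^2}2\langle\chi'\rangle\to0 .$$
Hence $|\int\chi'd\mu|\le C\sup|\chi|$. For any $x_0\in[0,1]$, we can choose $\chi$ nondecreasing, with $\chi'(x_0)=1$ and $\sup|\chi|$ arbitrarily small. So $\mu$ has no atoms, and in particular no mass at the endpoints.

For $\chi\in C_c^\infty(0,1)$, the hypothesis, Lemma 1(iii) and (A.1) give $n\langle\chi u\rangle\to\kappa\int\chi h\,d\mu$. Thus
$$\int\big(\chi'+a\pi\cot(\pi x)\chi\big)\,d\mu=0 .$$
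This says that the measure $(\sin\pi x)^{-a}\mu$ has distributional derivative zero on $(0,1)$, which identifies $\mu$. ∎

Since $h_\omega\to h_\pi$ locally uniformly, (A.12) and (A.3) show that every asymptotically optimal sequence satisfies the hypotheses of Lemma 6 with $a=2$.

Now take the threshold policies of Theorem 3, and denote their thresholds by $t_s$. The i.i.d. process with distribution $F$ satisfies both assumptions, with $W=1+\lambda$ and with $2p$ in place of $\sigma^2$. Its version of $h_\omega$ is therefore $h_\omega/\tau$. Put $h=h_\pi/\tau$. We claim that
$$n\,t_{\lfloor nx\rfloor}\to h(x)\quad\text{for each }x\in(0,1).$$

Suppose that $nt_{\lfloor nx\rfloor}\ge h(x)+3\varepsilon$ along a subsequence. Choose a closed interval $I$ slightly to the left of $x$ on which $h_\omega/\tau\le h(x)+2\varepsilon$ for all $\omega$ near $\pi$. The thresholds are monotone. So under i.i.d. prices, whenever $s/n\in I$, the conditional mean of $|v-\xi^{\psi_\omega/\tau}|$ is at least $\kappa\varepsilon/(2n)$. By Lemma 6, the interval $I$ has positive limiting probability. This contradicts (A.12) for the i.i.d. process when $\omega$ is close to $\pi$.

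A deviation in the other direction is excluded in the same way, which proves the claim. By monotonicity, the convergence is locally uniform.

Return to the true prices, and consider any subsequence with $\Delta=O(n^{-2})$. By the claim and Assumption 1(c), Lemma 6 applies with $a=2/\tau$. For $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, the same facts and Lemma 1(iii) give
$$n^2\Delta\ge n^2\langle\chi R\rangle=n^2\langle\chi\,\ell^{h/n}\rangle+o(1)\longrightarrow\frac\kappa2\,\mathbf E\big[\chi(U_a)h(U_a)^2\big].$$
Letting $\chi\uparrow1$ yields
$$\liminf\frac\Delta{\Lambda_n}\ge\frac{a^2}4\,\mathbf E\cot^2(\pi U_a).$$
For $\tau<2$, the right side is $1/(\tau(2-\tau))$. For $\tau\ge2$ it is infinite, so no such subsequence exists. Theorem 2(i) completes the proof. ∎

### A.5. Proofs of Theorem 4 and Corollary 2

For a real random variable $Y$, let $D_Y(\lambda)$ be the mean of $\xi^Y$ at the fixed price $\lambda$. Write $\|\cdot\|_1$ for the norm of $L^1(F)$, and $\mathcal W$ for the 1-Wasserstein distance. Since $f$ is bounded,
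$$\|D_Y-D_{Y'}\|_1\le C\,\mathcal W(Y,Y'). \tag{A.14}$$
Suppose that $t(s)$ is continuous, and that $|t(s')-t(s)|\le e(s)$ for $|s-s'|\le1$, with $e$ tempered. Apply Lemma 1(iii) to $g(\lambda)\xi^{t(s)}$ and take the supremum over $|g|\le1$. This gives
$$\|v_{\rm avg}-D_{t(s)}\|_1\le\langle|v-\xi^{t(s)}|\rangle+C\langle e\rangle, \tag{A.15}$$
where, in $D_{t(s)}$, the variable $s$ has the law of the state.

A change of variables shows that $Z_a=\cot(\pi U_a)$ has distribution function $G_{a+1}$. Hence $D_n=D_{w_nZ_a}$ with $a=2\theta/\tau$.

*Proof of Theorem 4(i).* Use (A.15) with $t=T$ and $e=Cd^{-2}$. By (A.6) and (A.9), its right side is $o(1/n)$.

Lemma 5 at scales $r\asymp n$ shows that $\langle\chi(s/n)\rangle\to\mathbf E\chi(U_a)$ for every $\chi\in C_c^\infty(0,1)$. So $s/n$ converges in law to $U_a$, and $T(s)/w_n$ converges in law to $Z_a$. By Lemma 4, the probability that $|T(s)|/w_n$ exceeds $M$ is at most $CM^{-a-1}$. These variables are therefore uniformly integrable, and the convergence holds in $\mathcal W$. Now apply (A.14). ∎

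*Proof of Theorem 4(ii).* Use (A.15) with $t=\psi_\omega$ and a constant $e=O(n^{-2})$. By Lemma 6, $s/n$ converges in law to $U_2$. With (A.12) and (A.14), this gives
$$\limsup_{n\to\infty}\,n\|v_{\rm avg}-D_n\|_1\le C\sqrt{\pi-\omega}+C\,\mathbf E|h_\omega(U_2)-h_\pi(U_2)| .$$
We have $|h_\omega|\le|h_\pi|$, and $h_\pi(U_2)$ is integrable. So the right side tends to zero as $\omega\uparrow\pi$. ∎

*Proof of Corollary 2.* The forecast error equals $\langle v^2\rangle-\mathbf E\,v_{\rm avg}(\lambda_0)^2$. Squaring is Lipschitz on $[-1,1]$, so the preceding proof also applies to $v^2$ and $(\xi^t)^2$. Let $Y=w_nZ_2$ and $Y'=w_nZ_2'$ be independent copies, independent of the price. The forecast error is then
$$\mathbf E(\xi^Y)^2-\mathbf E\,D_Y(\lambda_0)^2+o(1/n)=\tfrac12\,\mathbf E(\xi^Y-\xi^{Y'})^2+o(1/n).$$
By dominated convergence,
$$\mathbf E|\xi^Y-\xi^{Y'}|=\mathbf E|A'(Y)-A'(Y')|\sim\kappa w_n\,\mathbf E|Z_2-Z_2'| .$$
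The substitution $Z_2=\cot x$ gives
$$\mathbf E|Z_2-Z_2'|=2\,\mathbf E\big[Z_2(2G_3(Z_2)-1)\big]=\frac2\pi\int_0^\pi\sin2x\,\Big(1-\frac{2x}\pi+\frac{\sin2x}\pi\Big)dx=\frac3\pi .$$
Hence $\mathbf E|\xi^Y-\xi^{Y'}|\sim3\sigma^2/n$.

For a lossless device, $|\xi^Y-\xi^{Y'}|\in\{0,2\}$ almost surely and $\sigma^2=\tau$. The forecast error is therefore asymptotic to $3\tau/n$.

Otherwise $m'>m$. The value $2$ then requires $|Y|$ or $|Y'|$ to exceed a fixed positive constant, which has probability $O(n^{-3})$. The forecast error is therefore asymptotic to $3\sigma^2/(2n)=3p\tau/n$. ∎
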